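\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Tbb}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Cyclic Relaxed Douglas-Rachford Splitting for Inconsistent Phase Retrieval:\\
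Generic Nonexistence of Fixed Points and Linear Convergence to a Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of cyclic projections and of the cyclic relaxed Douglas-Rachford
algorithm for inconsistent nonconvex feasibility starts from the assumption that the algorithm
has a fixed point. We show that this assumption generically fails for phase retrieval from three
or more magnitude measurements. For generic coded diffraction patterns and almost all data,
cyclic projections have no fixed point anywhere in the space. For generic unitary measurements
of large enough dimension, the same is true for each value of the relaxation parameter.
We then determine what the algorithm does instead. Near a generic signal and for small noise,
the iterates converge linearly to a uniform rotation of the global phase. No metric subregularity
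is assumed. The angle of rotation is a geometric phase of second order in the noise, which for
cyclic projections is given by the Maslov form of the normal spaces of the sets.
\end{abstract}

\section{Introduction}
Let $F_1,\dots,F_m$ be unitary $n\times n$ matrices and let $b_1,\dots,b_m\in(0,\infty)^n$ be
measured magnitudes. Phase retrieval is the feasibility problem
\begin{equation}\label{e:model}
\mbox{Find } x\in\bigcap_{j=1}^m A_j,\qquad A_j:=\{x\in\Cbb^n : |F_jx|=b_j\}.
\end{equation}
Up to a global phase, a signal has $2n-1$ real degrees of freedom. For $m\ge2$, problem
\eqref{e:model} is therefore {\em inconsistent} for almost every $b=(b_1,\dots,b_m)$.

Write $P_j$ for the projector onto $A_j$ and $R_j:=2P_j-\Id$ for the reflector, with indices
modulo $m$. The cyclic relaxed Douglas-Rachford algorithm with parameter $\lambda\in[0,1]$ is
the iteration $x^{(k+1)}\in Tx^{(k)}$, where
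\begin{equation}\label{e:T}
T:=T_{1,2}\circ\dots\circ T_{m,m+1},\qquad
T_{j,j+1}:=\frac\lambda2(R_jR_{j+1}+\Id)+(1-\lambda)P_{j+1}.
\end{equation}
The two-set mapping is due to Luke \cite{Luke05}. The choice $\lambda=0$ gives cyclic
projections, and $\lambda=1$ gives the method of Borwein and Tam \cite{BorTam14}. In the
benchmarks of Luke, Sabach and Teboulle \cite{LST19}, algorithm \eqref{e:T} was the best of
thirteen methods overall, and its analysis was left open.

For compact convex sets, $T$ has a fixed point whether or not the sets meet, at least when
$\lambda<1$; for $\lambda=0$ see \cite{GPR67}. The nonconvex theory follows this picture. Luke,
Thao and Tam \cite{LTT18} proved local linear convergence of cyclic projections near fixed
points, under regularity hypotheses. They concluded that linear convergence near stable fixed
points is to be expected for \eqref{e:model} whether or not the sets intersect
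\cite[Example 3.6]{LTT18}. Luke and Martins \cite{LukMar20} treated the two-set relaxed
Douglas-Rachford mapping. Dinh, Jansen and Luke \cite{DJL25}, whose paper is our starting point,
described the fixed points of \eqref{e:T} and proved local convergence for all $\lambda$,
assuming that $\Fix T\neq\emptyset$ and that a metric subregularity condition holds.
In \cite{LST19,DJL25} it is the second assumption that is singled out as hard to verify.
Further results are available for two sets, in the consistent case \cite{CFL18} and in the
inconsistent case \cite{Noll21}. Nonconvergence is known for specially constructed sets
\cite{BauNol13}.

We show that for \eqref{e:model} with $m\ge3$ it is the first assumption that fails, and that it
fails generically and globally. The algorithm then converges from no starting point, and its
step lengths are bounded below by a positive constant. The reason is geometric. A projection
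$a\in P_jx$ is in phase with $x$, meaning that $x^*a\ge0$. Pancharatnam \cite{Pan56} observed
that being in phase is not transitive, so a passage through three sets can return to the same
signal with a different global phase. The difficulty is to exclude that this phase vanishes on
some branch of cycles, possibly far from the signal or where the projectors are multivalued.
Drift along group orbits is typical of generic equivariant dynamical systems
\cite{Field80,Krupa90}, and is known to be caused by mismatched measurements in formation
control \cite{Mou16}. Such results do not decide the present question, since only the
measurements can be varied. Indeed, the conclusion is false for $m=2$ and for real matrices.

Section \ref{s:notation} collects the tools. Section \ref{s:fix} contains the global results.
Theorem \ref{t:CP} concerns cyclic projections when the matrices $F_{j+1}F_j^*$ have no
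vanishing minors: unless the $F_j$ are simultaneously real, there is no fixed point for almost
every $b$. This covers generic coded diffraction patterns (Corollary \ref{c:CDP}).
Theorem \ref{t:CDR} proves nonexistence for each $\lambda\in[0,1]$ and almost all matrices and
data, when $n\ge2m(m+8)$. Section \ref{s:quant} provides a local theory that needs no fixed
points. For $\lambda<1$ the iterates converge linearly to a rotation on a circle whose distance
from the signal is of the order of the noise (Theorem \ref{t:rotation}), and the rotation is
generically irrational (Theorem \ref{t:irrational}).

\section{Notation and definitions}\label{s:notation}
Throughout, $n\ge2$ and $F=(F_1,\dots,F_m)$. We put $\ip xy:=x^*y$ and regard $\Cbb^n$ as a
Euclidean space with inner product $\re\ip xy$ and symplectic form $\omega(x,y):=\im\ip xy$.
The unit circle is $\Tbb$. Products and moduli of vectors are taken entrywise. A vector $z$ is
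{\em zero-free} if none of its entries vanishes, and then $\sgn z:=z/|z|\in\Tbb^n$. The
projectors are given by
\begin{equation}\label{e:proj}
a\in P_jx\iff F_jx=r\sigma,\ \ F_ja=b_j\sigma\quad
\mbox{for some } r\in[0,\infty)^n,\ \sigma\in\Tbb^n.
\end{equation}
In particular $T(\zeta x)=\zeta Tx$ for $\zeta\in\Tbb$. As usual, the same projection onto
$A_{j+1}$ is used in both terms of $T_{j,j+1}$. Thus $x_1\in Tx_{m+1}$ if and only if there are
points satisfying, for $j=m,\dots,1$,
\begin{equation}\label{e:sweep}
\begin{aligned}
a_{j+1}&\in P_{j+1}x_{j+1},&\qquad y_{j+1}&=2a_{j+1}-x_{j+1},\\
c_j&\in P_jy_{j+1},& x_j&=a_{j+1}+\lambda(c_j-y_{j+1}).
\end{aligned}
\end{equation}
We call such a family a {\em sweep}. It is a {\em cycle} if $x_1=x_{m+1}$, and in that case all
indices are read modulo $m$. Fixed points exist exactly when cycles do. For $\lambda=0$ a cycle
amounts to points with $a_j\in P_ja_{j+1}$ for all $j$.

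The first lemma shows that the absence of fixed points is a quantitative obstruction.

\begin{lemma}\label{l:residual}
Fix $F$ and $b$.
\begin{enumerate}[(i)]
\item If $\Fix T=\emptyset$, then $\inf_{x\in\Cbb^n}\dist(x,Tx)>0$.
\item If $\Fix T=\emptyset$ for $\lambda=0$, then $\Fix T=\emptyset$ for all small $\lambda>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The points $a_j,c_j$ are bounded, and
$x_j=\lambda x_{j+1}+(1-2\lambda)a_{j+1}+\lambda c_j$. Hence the cycles with
$\lambda\le\frac12$ are uniformly bounded. A limit of sweeps is a sweep, so (ii) follows.

For (i), by the same compactness argument, it suffices to bound $\|x-x_1\|$ below when
$x=x_{m+1}$ is large. If $\lambda<1$, then $x_1=\lambda^mx+O(1)$. If $\lambda=1$, then
$x_j=x+O(1)$, $y_j=-x+O(1)$ and $x-x_1=\sum_j(a_{j+1}-c_j)$. Let $\beta$ be the least entry of
$b$. By \eqref{e:proj}, $\re\ip za\ge\beta\|z\|$ for $a\in P_jz$. Hence
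$\re\ip x{x-x_1}\ge2m\beta\|x\|-O(1)$.
\end{proof}

For $\sigma\in\Tbb^n$ define the real subspace $N_j[\sigma]:=\{F_j^*(r\sigma):r\in\R^n\}$. It is
{\em Lagrangian}: it has dimension $n$, and $\omega$ vanishes on it. Its orthogonal complement
is $\ii N_j[\sigma]$. If $F_jx$ is zero-free, we write
\[
N_j(x):=N_j[\sgn F_jx]=\{F_j^*(r\,F_jx):r\in\R^n\}.
\]
This subspace contains $x$. For $x\in A_j$ it is the normal space of $A_j$ at $x$.

For any points $a_1,\dots,a_{m+1}$ with differences $d_j:=a_{j+1}-a_j$, substituting
$a_j=a_1+\sum_{l<j}d_l$ in $\omega(a_j,d_j)$ gives
\begin{equation}\label{e:polygon}
\sum_{j=1}^m\omega(a_j,a_{j+1})=\omega(a_1,a_{m+1})+\Omega(d),\qquad
\Omega(d):=\sum_{l<j}\omega(d_l,d_j).
\end{equation}
For a closed polygon, $\Omega(d)$ is twice the symplectic area. When the edges lie in given
Lagrangian subspaces, $\Omega$ is, up to sign, the quadratic form whose signature is their Maslov
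index. We need only its rank.

\begin{lemma}[Maslov form, Proposition 3 and its corollary in \cite{Thomas06}]\label{l:maslov}
Let $N_1,\dots,N_m$ be Lagrangian subspaces of $\Cbb^n$. On the space
$\{d\in N_1\times\dots\times N_m:\sum_jd_j=0\}$ the quadratic form $\Omega$ has rank
\[
(m-2)n-\sum_{j=1}^m\dim(N_j\cap N_{j+1})+2\dim\bigcap_{j=1}^mN_j .
\]
\end{lemma}

\begin{definition}\label{d:main}
Put $W_j:=F_{j+1}F_j^*$, and let $\Pi_I$ be the projector onto the coordinates in
$I\subseteq\{1,\dots,n\}$.
\begin{enumerate}[(a)]
\item A unitary matrix $W$ is {\em indecomposable} if $W^*\Pi_IW$ is not diagonal for any
nonempty proper subset $I$. It is {\em totally nonsingular} if all its minors are nonzero.
\item The system $F$ is {\em real} if $N_1[\sigma_1]=\dots=N_m[\sigma_m]$ for some
$\sigma_j\in\Tbb^n$. Equivalently, in a suitable orthonormal basis every $F_j$ is a real matrix
up to the phases of its rows.
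\item A point $\bar x$ is {\em regular} if every $F_j\bar x$ is zero-free and
$N_j(\bar x)\cap N_{j+1}(\bar x)=\R\bar x$ for all $j$.
\end{enumerate}
\end{definition}

At a regular point, the rank in Lemma \ref{l:maslov} is $(m-2)(n-1)$. A decomposable matrix is
block diagonal up to permutations, so a single zero-free column implies indecomposability. If
$W$ is totally nonsingular and $v\ne0$ has $s$ nonzero entries, then $Wv$ cannot have $s$ zero
entries. Hence
\begin{equation}\label{e:uncertainty}
|\supp v|+|\supp Wv|\ge n+1\qquad(v\neq0).
\end{equation}

The sets whose dimensions we estimate are semialgebraic, and we use the following standard facts
\cite{BCR98}. Such a set is a finite union of smooth manifolds. If $f:X\to Y$ is semialgebraic
with fibers of dimension at most $d$, then $\dim X\le\dim Y+d$. If all nonempty fibers are
infinite, then $\dim f(X)<\dim X$. The points whose fiber has a given dimension form a
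semialgebraic set. Finally, the zero set of a nonzero real analytic function on a connected
manifold is null, and so has smaller dimension when it is semialgebraic.

\section{Analysis of Fixed Points}\label{s:fix}
Multiplying a cycle by $\zeta\in\Tbb$ gives another cycle for the same measurements. To show that
almost no measurements admit a cycle, it is therefore enough to show that the cycles for all
measurements together form a set whose dimension does not exceed that of the parameter space.
In this section $m\ge3$.

\subsection{Intersections of normal spaces}
We first bound how often two consecutive normal spaces can have a large intersection.

\begin{lemma}\label{l:hopf}
Let $W_j$ be totally nonsingular and let $\nu\ge1$. The set of pairs
$(\sigma,\tau)\in\Tbb^n\times\Tbb^n$ for which $K:=N_j[\sigma]\cap N_{j+1}[\tau]$ has dimension
$\nu$ has dimension at most $2n-2\nu+1$.
\end{lemma}
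\begin{proof}
Put $\pi(v):=(\overline\sigma F_jv,\overline\tau F_{j+1}v)\in\Cbb^{2n}$. This vector is real
for $v\in K$. Consider a smooth curve in the set, passing through $(\sigma,\tau)$ with velocity
$(\ii\alpha\sigma,\ii\alpha'\tau)$, where $\alpha,\alpha'\in\R^n$. The intersection has constant
dimension along the curve, so every $v\in K$ extends to a smooth section. For $w\in K$,
computing $\omega(w,\dot v)$ in the coordinates of $F_j$ and in those of $F_{j+1}$ gives
\[
\sum_{l=1}^n\alpha_l\,\pi(v)_l\,\pi(w)_l=\omega(w,\dot v)
=\sum_{l=1}^n\alpha'_l\,\pi(v)_{n+l}\,\pi(w)_{n+l}.
\]
Thus $(\alpha,-\alpha')$ is orthogonal to all products $\pi(v)\pi(w)$ with $v,w\in K$. It remains
to show that these products span a space of dimension $d\ge2\nu-1$.

Complexification gives a bilinear map $(v,w)\mapsto\pi(v)\pi(w)$ on $K+\ii K\cong\Cbb^\nu$, with
values in a complex space of dimension $d$. By \eqref{e:uncertainty}, more than half of the
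entries of $\pi(v)$ are nonzero when $v\neq0$, so this map has no zero divisors. Hopf's lemma
\cite{Hopf41} now gives $d\ge2\nu-1$. Indeed, the projectivized kernel of the induced linear map
on $\Cbb^\nu\otimes\Cbb^\nu$ has codimension at most $d$ and misses the Segre variety, which has
dimension $2\nu-2$.
\end{proof}

Call $\sigma\in\Tbb^n$ {\em $j$-singular} if the set
\begin{equation}\label{e:singular}
\{x\in N_j[\sigma]: F_{j+1}x\mbox{ is zero-free},\ \dim(N_j[\sigma]\cap N_{j+1}(x))\ge2\}
\end{equation}
has dimension $n$. The next lemma shows that singular phases are rare.

\begin{lemma}\label{l:singular}
The set of $j$-singular $\sigma$ has dimension at most $n-1$ if $W_j$ is indecomposable, and at
most $1$ if $W_j$ is totally nonsingular. If all $W_j$ are indecomposable, then almost every
$\bar x\in\Cbb^n$ is regular.
\end{lemma}
\begin{proof}
Let $\sigma$ be $j$-singular and put $M:=W_j\diag\sigma$. For $x=F_j^*(r\sigma)$, the
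intersection in \eqref{e:singular} is isomorphic to
\[
\mathcal A(r):=\{\Lambda\mbox{ real diagonal}: M^*\Lambda Mr\in\R^n\}.
\]
There is a nonempty open set $O\subseteq\R^n$ on which $\dim\mathcal A(r)$ is constant and at
least $2$. Let $r\in O$ and $\Lambda,\Lambda'\in\mathcal A(r)$. Extend $\Lambda$ to a smooth
local section of $\mathcal A$ and differentiate in a direction $h\in\R^n$. This shows that
$M^*\Lambda Mh+M^*\dot\Lambda Mr$ is real. Taking its inner product with the real vector
$M^*\Lambda'Mr$, we find that
\[
\ip{M^*\Lambda\Lambda'Mr}{h}+\ip{\Lambda'Mr}{\dot\Lambda Mr}\in\R .
\]
The second term is real and $h$ is arbitrary, so $\Lambda\Lambda'\in\mathcal A(r)$. Hence
$\mathcal A(r)$ is an algebra containing $\Id$ and a nonscalar matrix. It therefore contains
$\Pi_I$ for some nonempty proper $I$. Finitely many proper subspaces cannot cover $O$, so for one
such $I$ the matrix $M^*\Pi_IM$ is real.

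Put $G:=W_j^*\Pi_IW_j$. We have shown that $\overline{\sigma_l}G_{ll'}\sigma_{l'}$ is real for
all $l,l'$. Each nonzero off-diagonal entry of $G$ thus fixes a ratio $\sigma_l/\sigma_{l'}$ up
to sign. If $W_j$ is indecomposable, there is such an entry, which gives the first bound. For
the second, it suffices to show that the graph of nonzero entries of $G$ is connected. Otherwise
$G$ commutes with $\Pi_J$ for some nonempty proper $J$. Passing to complements, we may assume
$|I|,|J|\le n/2$. For a coordinate vector $e_l$ with $l\in J$, the vector $v=Ge_l$ is supported
in $J$, while $W_jv=\Pi_IW_je_l$ is nonzero and supported in $I$. This contradicts
\eqref{e:uncertainty}.

Finally, consider the points $x$ with $F_jx$ and $F_{j+1}x$ zero-free and
$\dim(N_j(x)\cap N_{j+1}(x))\ge2$, and map them to $\sigma=\sgn F_jx$. The fibers have dimension
at most $n$ over singular $\sigma$, and at most $n-1$ elsewhere. These points therefore form a
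set of dimension at most $2n-1$.
\end{proof}

\subsection{Fixed points of cyclic projections}
For totally nonsingular systems, a real structure turns out to be the only possible source of
fixed points that survive noise.

\begin{theorem}[cyclic projections]\label{t:CP}
Let $m\ge3$ and $\lambda=0$, and let $W_1,\dots,W_m$ be totally nonsingular. Let $\mathcal B$ be
the set of $b\in(0,\infty)^{mn}$ for which $\Fix T\ne\emptyset$.
\begin{enumerate}[(i)]
\item If $F$ is not real, then $\dim\mathcal B<mn$. Consequently
$\inf_x\dist(x,Tx)>0$ for almost every $b$.
\item If $F$ is real, then $\mathcal B$ has nonempty interior.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i). Let $\mathcal C_0$ be the set of tuples $(a_1,\dots,a_m)$ such that $F_ja_j$ is
zero-free and $a_{j+1}\in N_j(a_j)$ for all $j$ modulo $m$. By \eqref{e:proj}, $\mathcal B$ lies
in the image of $\mathcal C_0$ under $a\mapsto(|F_ja_j|)_j$. The nonempty fibers of this map
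contain circles, so it suffices to prove $\dim\mathcal C_0\le mn$.

Put $\sigma_j:=\sgn F_ja_j$ and $K_j:=N_j[\sigma_j]\cap N_{j+1}[\sigma_{j+1}]$. Then
$a_{j+1}\in K_j$. Split $\mathcal C_0$ into pieces on which the numbers $\nu_j:=\dim K_j\ge1$ are
constant, and choose an element of a piece in the order
\begin{equation}\label{e:order}
(\sigma_1,a_2),\quad a_3\in N_2(a_2),\quad\dots,\quad a_m\in N_{m-1}(a_{m-1}),\quad a_1\in K_m.
\end{equation}
By Lemma \ref{l:hopf}, the first pair ranges over a set of dimension at most
$(2n-2\nu_1+1)+\nu_1$. The piece therefore has dimension at most
\begin{equation}\label{e:count0}
(2n-\nu_1+1)+(m-2)n+\nu_m=mn+1+\nu_m-\nu_1 .
\end{equation}
The count can start at any index. If the $\nu_j$ are not all equal, we can arrange
$\nu_m<\nu_1$ and are done. Suppose then that all $\nu_j$ equal $\nu$. Since $F$ is not real,
$\nu<n$. We must gain one dimension in \eqref{e:count0}.

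Let $2\le\nu\le n-1$. Where $\sigma_2$ is not $2$-singular, $a_3$ ranges over a set of dimension
at most $n-1$, which is the required gain. Where $\sigma_2$ is $2$-singular, start the count at
$(\sigma_2,a_3)$. By Lemma \ref{l:singular}, the dimension is at most
$(1+n)+(m-2)n+\nu\le mn$.

Let $\nu=1$. Every chain $(\sigma_1,a_2,\dots,a_m)$ in \eqref{e:order} comes from a point
$(\sigma_1,r_1,\dots,r_{m-1})$ of the connected $mn$-dimensional manifold
$\Tbb^n\times\R^{(m-1)n}$, through
\[
a_2=F_1^*(r_1\sigma_1),\qquad a_{j+1}=F_j^*(r_j\,F_ja_j)\quad(2\le j\le m-1).
\]
When $F_ma_m$ is zero-free, the condition $N_m(a_m)\cap N_1[\sigma_1]\ne\{0\}$ is equivalent to
the vanishing of the analytic function
\[
\Delta:=\det\im\big(\diag(\overline{\sigma_1})\,W_m\diag(F_ma_m)\big).
\]
If $\Delta\not\equiv0$, the piece has dimension at most $(mn-1)+1$, as required.

Suppose that $\Delta\equiv0$. By Lemma \ref{l:singular} there is a regular point $\bar x$. By
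Lemma \ref{l:maslov} there are $d_j=F_j^*(h_j\,F_j\bar x)$, with $h_j\in\R^n$, such that
$\sum_jd_j=0$ and $\Omega(d)\ne0$. For small real $t$ define
\[
a_1:=\bar x,\qquad a_{j+1}:=a_j+tF_j^*(h_j\,F_ja_j)\quad(1\le j\le m).
\]
Then $\omega(a_j,a_{j+1})=0$ and $a_{j+1}-a_j=td_j+O(t^2)$. Hence
$a_{m+1}=\bar x+t^2w+O(t^3)$ for some $w$, and \eqref{e:polygon} gives
$\omega(\bar x,w)=-\Omega(d)\neq0$. On the other hand, $\Delta=0$ provides a unit vector
$v_t\in N_m(a_m)\cap N_1(\bar x)$. These Lagrangian subspaces contain $a_{m+1}$ and $\bar x$
respectively, so $\omega(v_t,a_{m+1}-\bar x)=0$. Every cluster point of $v_t$ as $t\to0$ lies in
$N_m(\bar x)\cap N_1(\bar x)=\R\bar x$. Dividing by $t^2$ gives $\omega(\bar x,w)=0$, a
contradiction. This proves $\dim\mathcal B<mn$, and Lemma \ref{l:residual} gives the rest.

Part (ii). Let $N$ be the common Lagrangian subspace, and choose $\bar x\in N$ with all
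$F_j\bar x$ zero-free. For $b_j$ near $|F_j\bar x|$, the points
$a_j:=F_j^*(b_j\sgn F_j\bar x)$ lie in $N=N_j(\bar x)$ and are near $\bar x$. So
$F_ja_{j+1}=r_j\sgn F_j\bar x$ with $r_j>0$, which means that $a_j\in P_ja_{j+1}$.
\end{proof}

The hypotheses can be verified for masked Fourier measurements of images of any shape.

\begin{corollary}[coded diffraction patterns]\label{c:CDP}
Let $\mathcal F$ be the unitary Fourier transform of an abelian group of order $n\ge3$. Let
$m\ge3$ and $F_j=\mathcal F\diag\mu_j$ with $\mu_j\in\Tbb^n$. For almost all masks $(\mu_j)$, all
$W_j$ are totally nonsingular and $F$ is not real. For such masks and almost every $b$, there is
$\lambda_0>0$ such that $\Fix T=\emptyset$ for all $\lambda\in[0,\lambda_0)$.
\end{corollary}
\begin{proof}
The entries of $W_j$ are $w_{l-l'}$, where $w=n^{-1/2}\mathcal F(\mu_{j+1}\overline{\mu_j})$.
Every minor is a nonzero polynomial in $w$. To see this, choose a variable that occurs in the
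submatrix, say $s$ times. It occurs in distinct rows and columns, so the coefficient of its
$s$-th power is, up to sign, a smaller (possibly empty) minor. This is nonzero by induction.
A nonzero complex polynomial in $\mu_{j+1}\overline{\mu_j}$ is nonzero almost everywhere on the
torus.

Let $f_j:=n^{-1/2}\overline{\mu_j}$, which is a column of $F_j^*$. If $F$ is real, then
unimodular multiples of $f_1,f_2,f_3$ lie in one Lagrangian subspace, so
$\ip{f_1}{f_2}\ip{f_2}{f_3}\ip{f_3}{f_1}$ is real. For $\mu_j=(\ii^{j-1},1,\dots,1)$ this product
equals $(n-1-\ii)^2(n-2)/n^3\notin\R$. By analyticity it is nonreal for almost all masks. Now
apply Theorem \ref{t:CP} and Lemma \ref{l:residual}(ii).
\end{proof}

\begin{remark}
Three sets are necessary. For $m=2$, a pair of points realizing the distance between the compact
sets $A_1$ and $A_2$ is a cycle of alternating projections, whatever the data.
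\end{remark}

\subsection{Fixed points for arbitrary relaxation parameters}
For $\lambda>0$ each set is used twice in a cycle, and the count above no longer applies. We
compensate by letting the matrices vary. In the next three lemmas, $\lambda\in(0,1]$ is fixed and
$n\ge2m(m+8)$. The parameters $(F,b)$ form a manifold of dimension $D:=mn^2+mn$. Let $\mathcal C$
be the set of parameters together with a cycle \eqref{e:sweep} for them. Since $\lambda>0$, an
element of $\mathcal C$ is determined by $F$ and the $2m$ vectors $a_j,x_j$.

Let $E_j$ be the complex span of $a_j$ and $x_j$, and let $S_j:=E_j+E_{j+1}$. We use the complex
dimensions
\[
\rho_j:=\dim E_j\in\{1,2\},\qquad p_j:=\dim S_j\le4,\qquad p:=\dim(E_1+\dots+E_m).
\]
By \eqref{e:sweep}, $S_j$ is also spanned by $a_j,x_j,c_j,y_{j+1}$. Let $Z_j$ be the set of
complex linear functionals $f$ on $S_j$ such that
\begin{equation}\label{e:Z}
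(fa_j,\ fx_j,\ fc_j,\ fy_{j+1})=(\beta\sigma,\ r\sigma,\ \beta\tau,\ s\tau)
\end{equation}
for some $\beta>0$, $r,s\ge0$ and $\sigma,\tau\in\Tbb$. This set depends only on the vectors. By
\eqref{e:proj}, every row of $F_j$ restricts to an element of $Z_j$. Given the preceding entries
in \eqref{e:Z}, each entry after the first is confined to a ray or a circle, and it is determined
if its vector is a combination of the preceding vectors. The real dimension of $Z_j$ therefore
satisfies
\begin{equation}\label{e:dimZ}
\dim Z_j\le p_j+1 .
\end{equation}
The following lemma disposes of the degenerate cycles.

\begin{lemma}\label{l:degenerate}
Let $\mathcal C_1\subseteq\mathcal C$ consist of the elements for which the sum $E_1+\dots+E_m$
is not direct, or $\dim Z_j\le p_j$ for some $j$. Then $\dim\mathcal C_1\le D$.
\end{lemma}
\begin{proof}
Fix the values of $p$, $\rho_j$, $p_j$ and $\dim Z_j$. The vectors form a complex $n\times2m$
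matrix of rank $p$. Such matrices have real dimension $2p(n+2m-p)\le2pn+2m^2$. Given the vectors,
the restriction of $F_j$ to $S_j$ has at most $n\dim Z_j$ parameters, and its unitary extension
has $(n-p_j)^2\le n^2-2np_j+16$. The total is at most
\begin{equation}\label{e:count1}
D+2m(m+8)-n\Big(\sum_jp_j-2p\Big)-n\sum_j(p_j+1-\dim Z_j).
\end{equation}
Put $g:=\sum_j\rho_j-p\ge0$ and $\iota_j:=\dim(E_j\cap E_{j+1})$. Adding the spaces one at a time
in the order $E_{l+1},\dots,E_{l+m}$ shows that $g\ge\sum_{j\ne l}\iota_j$ for every $l$.
Averaging over $l$ and using $m\ge3$, we get $g\ge\frac23\sum_j\iota_j$. Hence
\[
\sum_jp_j-2p=2g-\sum_j\iota_j\ge g/2 .
\]
Together with \eqref{e:dimZ}, this shows that both factors of $-n$ in \eqref{e:count1} are
nonnegative integers, and that on $\mathcal C_1$ one of them is positive. Since $n\ge2m(m+8)$,
the claim follows.
\end{proof}

Outside $\mathcal C_1$, the spaces $E_j$ can be lines only in three specific ways.

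\begin{lemma}\label{l:cases}
Every element of $\mathcal C\setminus\mathcal C_1$ satisfies one of the following.
\begin{enumerate}[(a)]
\item $y_j=0$ for every $j$ with $\rho_j=1$.
\item $\lambda\|b_j\|=|1-2\lambda+\lambda t|\,\|b_{j+1}\|$ for some $j$ and some
$t\in\{0,\lambda\}$.
\item $\lambda=1$ and $a_j\in P_ja_{j+1}$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\rho_j=1$, then $x_j=t_ja_j$ with $t_j\ge0$ by \eqref{e:proj}, and $y_j=(2-t_j)a_j$. Suppose
that (a) fails, so that $\rho_{j+1}=1$ and $t_{j+1}\ne2$ for some $j$. Then
\[
x_j=\kappa_jy_{j+1}+\lambda c_j,\qquad\kappa_j:=\frac1{2-t_{j+1}}-\lambda ,
\]
and every $f\in Z_j$ satisfies $r\sigma=(\kappa_js+\lambda\beta)\tau$. If $r>0$, then $f$ is
determined by $(\beta,s,\tau)$. If $r=0$, then $\beta$ determines $s$, and $f$ is determined by
$(\beta,\sigma,\tau)$. So $\dim Z_j\le3$. Outside $\mathcal C_1$ we have
$\dim Z_j=p_j+1=\rho_j+2$. It follows that $\rho_j=1$ and $\dim Z_j=3$.

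Now $r=t_j\beta$. If $t_j>0$ and $\kappa_j\ne0$, then $(\beta,\tau)$ determines $s$ and $\sigma$
up to two choices, contradicting $\dim Z_j=3$. Hence $t_j=0$ or $\kappa_j=0$. In the latter case
$x_j=\lambda c_j$, so $t_j=\lambda$. In both cases $t_j\ne2$, and the argument can be repeated
around the cycle. Thus, for every $j$, either $t_j=0$, or $t_j=\lambda$ and $\kappa_j=0$.

If some $t_j$ is zero, then $0=x_j=(1-2\lambda+\lambda t_{j+1})a_{j+1}+\lambda c_j$, and taking
norms gives (b). Otherwise $\lambda(2-\lambda)=1$. Then $\lambda=1$ and $x_j=a_j=y_j=c_j$ for all
$j$, which gives (c).
\end{proof}

Case (a) contains the nondegenerate cycles, those with all $\rho_j=2$. Here the count has no
room to spare.

\begin{lemma}\label{l:principal}
The set $\mathcal C_2$ of elements of $\mathcal C\setminus\mathcal C_1$ that satisfy (a) has
dimension at most $D$.
\end{lemma}
\begin{proof}
Fix the $\rho_j$. Then $p=\sum_j\rho_j$ and $p_j=\rho_j+\rho_{j+1}$. Put
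$R:=\sum_j\rho_j^2\le4m$ and $R':=\sum_j\rho_j\rho_{j+1}$. Let $B_j$ be the matrix with columns
$a_j,y_j$ if $\rho_j=2$, and with the single column $a_j$ otherwise. Then
$B:=[B_1,\dots,B_m]$ has full column rank $p$ and determines the cycle.

Let $Y_j$ be the set of $(\beta,r,s,\sigma,\tau)\in(0,\infty)\times\R^2\times\Tbb^2$ subject to
$r=2\beta$ if $\rho_j=1$, and to $s=0$ if $\rho_{j+1}=1$. It is a connected analytic manifold of
dimension $1+p_j$. Through \eqref{e:Z}, the rows of $F_j$ define a point $\xi_j\in Y_j^n$. This
point determines $F_jB_j$ and $F_jB_{j+1}$, since for each row $f$
\[
(fa_j,fy_j)=(\beta\sigma,(2\beta-r)\sigma),\qquad
(fa_{j+1},fy_{j+1})=(r\sigma+\lambda(s-\beta)\tau,\ s\tau).
\]
Let $G_j(\xi_j)$ and $G_j'(\xi_j)$ be the Gram matrices of $F_jB_j$ and $F_jB_{j+1}$ given by
these formulas. Because the $F_j$ are unitary, $\xi=(\xi_1,\dots,\xi_m)$ satisfies the $R$ real
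equations
\begin{equation}\label{e:glue}
G_j'(\xi_j)=G_{j+1}(\xi_{j+1}),\qquad j=1,\dots,m .
\end{equation}

We claim that the solutions of \eqref{e:glue} have codimension at least $R$ in $\prod_jY_j^n$.
The matrices $G_j$ do not involve the variables $s,\tau$. The equations thus have full rank
wherever, for each $j$, the derivative of $G_j'$ in these variables maps onto the Hermitian
matrices of order $\rho_{j+1}$. Now $G_j'$ is a sum over the $n$ rows of one function $h_j$ on
$Y_j$. With $\sigma\overline\tau=e^{\ii\eta}$, the real components of $h_j$ are
\begin{gather*}
r^2+\lambda^2(s-\beta)^2+2\lambda r(s-\beta)\cos\eta,\\
rs\cos\eta+\lambda s(s-\beta),\qquad rs\sin\eta,\qquad s^2 .
\end{gather*}
If $\rho_{j+1}=1$, only the first is present, with $s=0$. For $r,\beta>0$, no nontrivial linear
combination of the components is independent of $(s,\eta)$. This is seen by inspecting the
coefficient of $\sin\eta$, then that of $\cos\eta$, and then what remains. So for each nonzero
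linear functional $\ell$, the $(s,\tau)$-derivative of $\ell\circ h_j$ vanishes on a subset of
$Y_j$ of positive codimension. If surjectivity fails, then all $n$ rows lie in this subset for
some unit functional $\ell$. The unit functionals have dimension at most $3$, so this happens in
codimension at least $n-3\ge R$. The claim follows.

We now count in four steps.
\begin{enumerate}[1.]
\item By the claim, $\xi$ has at most $n(m+2p)-R$ parameters.
\item The point $\xi$ fixes the blocks $(j,j)$ and $(j,j+1)$ of the Hermitian matrix $B^*B$.
Since $m\ge3$, the $m$ pairs $\{j,j+1\}$ are distinct. This leaves $p^2-R-2R'$ parameters.
\item Given $B^*B$, the matrix $B$ has $2pn-p^2$ parameters.
\item Given $\xi$ and $B$, each $F_j$ is known on $S_j$. This leaves
$\sum_j(n-p_j)^2=mn^2-4pn+2R+2R'$ parameters.
\end{enumerate}
The four numbers add up to $mn^2+mn=D$.
\end{proof}

Combining the three lemmas gives the nonexistence theorem for the whole family \eqref{e:T}.

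\begin{theorem}[cyclic relaxed Douglas-Rachford]\label{t:CDR}
Let $m\ge3$, $n\ge2m(m+8)$ and $\lambda\in[0,1]$. For almost every
$(F,b)\in\mathrm U(n)^m\times(0,\infty)^{mn}$,
\[
\Fix T=\emptyset\qquad\mbox{and}\qquad\inf_{x\in\Cbb^n}\dist(x,Tx)>0 .
\]
In particular, no sequence with $x^{(k+1)}\in Tx^{(k)}$ converges, whatever the starting point
and the choice of projections.
\end{theorem}
\begin{proof}
The minors of the $W_j$, and the imaginary part of the triple product of columns used in
Corollary \ref{c:CDP}, are analytic functions on the connected manifold $\mathrm U(n)^m$. By the
proof of that corollary, none of them vanishes identically. So Theorem \ref{t:CP}(i) applies to
almost every $F$. By Fubini's theorem, the parameters admitting points with $a_j\in P_ja_{j+1}$
for all $j$ form a null set. This settles $\lambda=0$.

Let $\lambda>0$. The sets $\mathcal C_1$ and $\mathcal C_2$ are invariant under multiplication of
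the cycle by $\zeta\in\Tbb$. By Lemmas \ref{l:degenerate} and \ref{l:principal}, their
projections to the parameter space have dimension less than $D$. By Lemma \ref{l:cases}, all
other cycles satisfy (b) or (c). Condition (b) defines a null set of data, and condition (c) was
treated above. Hence $\Fix T=\emptyset$ almost everywhere, and Lemma \ref{l:residual} applies.
\end{proof}

\begin{remark}
Theorem \ref{t:CDR} holds with probability one when the $F_j$ are independent Haar distributed
matrices and the noisy data have a conditional density given $F$. The convergence theorems of
\cite{LTT18,DJL25} are not contradicted, but their hypotheses are then almost surely not met.
For Fourier matrices we have proved global nonexistence only for small $\lambda$
(Corollary \ref{c:CDP}). The next section treats such matrices near the signal for all but
finitely many $\lambda<1$.
\end{remark}

\section{Quantitative convergence analysis}\label{s:quant}
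We now fix the matrices and a signal $\bar x$, and consider data $b=\bar b+\varepsilon$ near the
exact data $\bar b_j:=|F_j\bar x|$. We write $T_b$ for the mapping \eqref{e:T}, and abbreviate
$N_j:=N_j(\bar x)$.

\begin{assumption}\label{a:1}
All vectors $F_j\bar x$ are zero-free, $\bigcap_jN_j=\R\bar x$, and $\lambda\in[0,1)$.
\end{assumption}

The second condition says that, to first order, the measurements determine $\bar x$ up to its
global phase. It holds at regular points. By Lemma \ref{l:singular}, it therefore holds for
almost every signal when the $W_j$ are indecomposable.

By \eqref{e:proj}, the sweep starting at $x$ is unique and real analytic in $(x,b)$ near
$(\bar x,\bar b)$. Let $L$ be the derivative of $T_{\bar b}$ at $\bar x$, and let
$H:=\{z:\omega(\bar x,z)=0\}$ be the orthogonal complement of $\ii\bar x$. The next lemma shows
that $L$ contracts all directions orthogonal to the global phase.

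\begin{lemma}\label{l:linear}
Under Assumption \ref{a:1}, $LH\subseteq H$ and $\|L|_H\|<1$.
\end{lemma}
\begin{proof}
Let $Q_j$ be the orthogonal projector onto $N_j$. The derivative of $P_j$ at $\bar x$ is
$\Id-Q_j$. So $L=L_1\cdots L_m$, where
\[
L_j=\lambda\cdot\tfrac12\big((\Id-2Q_j)(\Id-2Q_{j+1})+\Id\big)+(1-\lambda)(\Id-Q_{j+1})
\]
is a convex combination of two maps of norm at most $1$. If $\|L_jz\|=\|z\|$, then $Q_{j+1}z=0$
because $\lambda<1$, and then $L_jz=z$ by strict convexity of the norm. Applying this for
$j=m,\dots,1$, we see that $\|Lz\|=\|z\|$ forces $z\in\bigcap_j\ii N_j=\ii\R\bar x$. Finally, $L$
fixes $\ii\bar x$ and $\|L\|\le1$. Hence the adjoint of $L$ also fixes $\ii\bar x$, and $H$ is
invariant.
\end{proof}

The following convergence theorem requires neither fixed points nor metric subregularity. Its
proof uses the standard reduction of an equivariant map to a slice \cite{Field80,Krupa90}.

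\begin{theorem}[linear convergence to a rotation]\label{t:rotation}
Let Assumption \ref{a:1} hold and let $\|L|_H\|<\gamma<1$. There are constants $\delta,C>0$, an
open ball $V$ around $\bar b$, and real analytic maps $\hat x:V\to\Cbb^n\setminus\{0\}$ and
$\theta:V\to(-\frac\pi2,\frac\pi2)$, with $\hat x(\bar b)=\bar x$ and $\theta(\bar b)=0$, such
that the following hold for every $b\in V$.
\begin{enumerate}[(i)]
\item $T_b$ is single-valued on $U:=\{x:\dist(x,\Tbb\bar x)<\delta\}$, maps $U$ into itself, and
satisfies $T_b\hat x(b)=e^{\ii\theta(b)}\hat x(b)$.
\item For every $x^{(0)}\in U$ there is $\varphi\in\R$ such that, for all $k\ge0$,
\[
\big\|x^{(k)}-e^{\ii(\varphi+k\theta(b))}\hat x(b)\big\|\le C\gamma^k,\qquad
\dist(x^{(k)},\Tbb\bar x)\le C\big(\gamma^k+\|b-\bar b\|\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $z\in H$ near $\bar x$ and $b$ near $\bar b$, put
\[
\alpha(z,b):=\arg\ip{\bar x}{T_bz},\qquad\widetilde T_bz:=e^{-\ii\alpha(z,b)}T_bz\in H .
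\]
Since $LH\subseteq H$, the $z$-derivative of $\alpha$ vanishes at $(\bar x,\bar b)$. The
derivative of $\widetilde T_{\bar b}$ at $\bar x$ is therefore $L|_H$. Choose $\delta<\|\bar x\|$
and $V$ so small that, for $z\in H$ with $\|z-\bar x\|\le\delta$ and $b$ in the closure of $V$,
both maps are analytic and
\[
|\alpha(z,b)|<\tfrac\pi2,\qquad\|D\widetilde T_b(z)\|\le\gamma,\qquad
\|\widetilde T_b\bar x-\bar x\|<(1-\gamma)\delta .
\]
Then $\widetilde T_b$ is a $\gamma$-contraction of this closed ball of $H$ into its interior. Its
fixed point $\hat x(b)$ is analytic in $b$ by the implicit function theorem, and
$\|\hat x(b)-\bar x\|=O(\|b-\bar b\|)$. Put $\theta(b):=\alpha(\hat x(b),b)$. The set $U$
consists of the unimodular multiples of the points of the open ball, so (i) follows from
$T_b(\zeta x)=\zeta T_bx$.

For (ii), write $x^{(0)}=e^{\ii\varphi_0}z_0$ with $z_0$ in the ball. Then
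$x^{(k)}=e^{\ii\varphi_k}z_k$, where $z_{k+1}=\widetilde T_bz_k$ and
$\varphi_{k+1}=\varphi_k+\alpha(z_k,b)$. We have $\|z_k-\hat x(b)\|\le2\delta\gamma^k$, so
$\alpha(z_k,b)-\theta(b)=O(\gamma^k)$ uniformly. Hence $\varphi_k-k\theta(b)$ converges to some
$\varphi$ with error $O(\gamma^k)$. Both estimates follow.
\end{proof}

It remains to compute the angle. Take the sweep \eqref{e:sweep} that starts at
$x_{m+1}=\hat x(b)$. Put $a_1:=P_1x_1=e^{\ii\theta}a_{m+1}$ and $d_j:=a_{j+1}-a_j$.

\begin{proposition}[angle of rotation]\label{p:angle}
In the setting of Theorem \ref{t:rotation},
\begin{equation}\label{e:angle}
\|b_1\|^2\sin\theta(b)=\Omega(d)-\lambda\sum_{j=1}^m\omega(a_j-c_j,\ y_{j+1}-c_j).
\end{equation}
Consequently $\theta(\bar b+\varepsilon)=q_\lambda(\varepsilon)+O(\|\varepsilon\|^3)$, where
$q_\lambda$ is a quadratic form whose coefficients are rational functions of $\lambda$ without
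poles in $[0,1)$. If $\bar x$ is regular, then $q_0$ has rank $(m-2)(n-1)$.
\end{proposition}
\begin{proof}
By \eqref{e:proj}, $\omega(a_j,x_j)=0$ and $\omega(c_j,y_{j+1})=0$. Since
$a_{j+1}=x_j+\lambda(y_{j+1}-c_j)$, we obtain
\[
\omega(a_j,a_{j+1})=\lambda\,\omega(a_j-c_j,\ y_{j+1}-c_j).
\]
Also $\omega(a_1,a_{m+1})=-\|b_1\|^2\sin\theta$. So \eqref{e:polygon} gives \eqref{e:angle}.

All points of the sweep equal $\bar x+O(\|\varepsilon\|)$. Thus $\theta=O(\|\varepsilon\|^2)$,
and $\|\bar x\|^2q_\lambda(\varepsilon)$ is the right side of \eqref{e:angle} with each point
replaced by its derivative in the direction $\varepsilon$. The derivative of $\hat x$ is
$(\Id-L|_H)^{-1}\partial_b\widetilde T\,\varepsilon$. The derivatives at $(\bar x,\bar b)$ of
$\widetilde T$ and of the steps of the sweep are polynomial in $\lambda$. With
Lemma \ref{l:linear}, this proves the claim about the coefficients.

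Let $\lambda=0$, and denote derivatives in the direction $\varepsilon$ by dots. Then
$a_j=P_ja_{j+1}$ and $\dot\theta=0$, so
\begin{equation}\label{e:linearized}
\dot a_j=(\Id-Q_j)\dot a_{j+1}+F_j^*(\varepsilon_j\sgn F_j\bar x),\qquad\dot a_{m+1}=\dot a_1 .
\end{equation}
Hence $\dot d_j\in N_j$, $\sum_j\dot d_j=0$ and $\|\bar x\|^2q_0(\varepsilon)=\Omega(\dot d)$.
By Lemma \ref{l:maslov}, it suffices to show that every closed polygon $z_1,\dots,z_{m+1}=z_1$
with $z_{j+1}-z_j\in N_j$ has the edges $\dot d_j$ for some $\varepsilon$. Define $\varepsilon$
by $F_j^*(\varepsilon_j\sgn F_j\bar x)=Q_jz_j$. Then the $z_j$ also solve \eqref{e:linearized}.
The differences $w_j:=\dot a_j-z_j$ satisfy $w_j=(\Id-Q_j)w_{j+1}$ cyclically. They therefore
have equal norms, and hence are equal. So $\dot d_j=z_{j+1}-z_j$.
\end{proof}

\begin{remark}
For $\lambda=0$ all the numbers $\ip{a_j}{a_{j+1}}$ are positive, so
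\[
\theta=\arg\big(\ip{a_1}{a_2}\ip{a_2}{a_3}\cdots\ip{a_m}{a_1}\big).
\]
This is exactly the Pancharatnam phase \cite{Pan56,MukSim93} of the limit polygon in complex
projective space.
\end{remark}

We can now describe the generic behavior of the algorithm near the signal.

\begin{theorem}[generic rotation]\label{t:irrational}
Let $m\ge3$ and let $W_1,\dots,W_m$ be indecomposable. Almost every $\bar x$ is regular, and for
every regular $\bar x$ there is a finite set $\Lambda_0\subset(0,1)$ with the following property.
Let $\lambda\in[0,1)\setminus\Lambda_0$, and let $U$ and $V$ be as in Theorem \ref{t:rotation}.
Then $q_\lambda\ne0$, and the following hold for almost every $b=\bar b+\varepsilon\in V$.
\begin{enumerate}[(i)]
\item For every $x^{(0)}\in U$, the cluster points of the iterates $x^{(k)}$ fill the circle
$\Tbb\hat x(b)$, and those of the shadows $P_1x^{(k)}$ fill the circle $\Tbb P_1\hat x(b)$.
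\item $T_b$ has no fixed point and no periodic point in $U$.
\item For every $x^{(0)}\in U$, the step lengths converge R-linearly to
\[
2\|\hat x(b)\|\,\big|\sin\tfrac{\theta(b)}2\big|
=\|\bar x\|\,|q_\lambda(\varepsilon)|+O(\|\varepsilon\|^3),
\]
and this limit is positive.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim is in Lemma \ref{l:singular}. By Proposition \ref{p:angle}, $q_0\ne0$. Some
coefficient of $q_\lambda$ is thus a rational function that is nonzero at $\lambda=0$. Let
$\Lambda_0$ be its set of zeros in $(0,1)$. For $\lambda\notin\Lambda_0$, the analytic function
$\theta$ is not constant on $V$, so each of its level sets is null. Hence $\theta(b)/\pi$ is
irrational for almost every $b\in V$. For such $b$, every point of $\Tbb$ is a cluster point of
$e^{\ii k\theta(b)}$. Statements (i) and (iii) follow from Theorem \ref{t:rotation}(ii) and
Proposition \ref{p:angle}, and (ii) follows from (i).
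\end{proof}

\begin{remark}
Indecomposability is easy to check. For $F_j=\mathcal F\diag\mu_j$ it holds as soon as the
vectors $\mathcal F(\mu_{j+1}\overline{\mu_j})$ are zero-free. Consider for instance the defocus
masks $\mu_j=\exp(\ii t_j\chi)$, where $\chi$ is the squared distance from the central pixel.
Each entry of $\mathcal F(\mu_{j+1}\overline{\mu_j})$ is an exponential sum in $t_{j+1}-t_j$ with
a nonzero constant term. So Theorem \ref{t:irrational} applies whenever these differences avoid
a countable set.
\end{remark}

\begin{remark}
The rotation does not harm the reconstruction, since the data do not determine the global phase.
It does affect termination. By Theorem \ref{t:irrational}(iii), the residual
$\|x^{(k+1)}-x^{(k)}\|$ levels off at a value of second order in the noise. By
Theorem \ref{t:rotation}, the residual $\min_{\zeta\in\Tbb}\|x^{(k+1)}-\zeta x^{(k)}\|$ tends to
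zero R-linearly, and so gives a valid stopping rule. For problem \eqref{e:model}, fixed point
arguments such as those of \cite{LTT18,DJL25} should accordingly be applied on the quotient
$\Cbb^n/\Tbb$. Our results do not cover models with a constraint that breaks the phase symmetry,
such as the reality constraint in \cite{DBJLM25}.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BauNol13} H.~H. Bauschke and D.~Noll. On cluster points of alternating projections.
{\em Serdica Math. J.}, 39, 2013.
\bibitem{BCR98} J.~Bochnak, M.~Coste, and M.-F. Roy. {\em Real Algebraic Geometry}.
Springer, 1998.
\bibitem{BorTam14} J.~M. Borwein and M.~K. Tam. A cyclic Douglas-Rachford iteration scheme.
{\em J. Optim. Theory Appl.}, 160, 2014.
\bibitem{CFL18} P.~Chen, A.~Fannjiang, and G.-R. Liu. Phase retrieval with one or two diffraction
patterns by alternating projections with the null initialization.
{\em J. Fourier Anal. Appl.}, 24, 2018.
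\bibitem{DBJLM25} T.~L. Dinh, W.~Bennecke, G.~S.~M. Jansen, D.~R. Luke, and S.~Mathias.
Algorithmic approaches to avoiding bad local minima in nonconvex inconsistent feasibility.
arXiv:2502.19052, 2025.
\bibitem{DJL25} T.~L. Dinh, G.~S.~M. Jansen, and D.~R. Luke. Cyclic relaxed Douglas-Rachford
splitting for inconsistent nonconvex feasibility. arXiv preprint, February 2025.
\bibitem{Field80} M.~J. Field. Equivariant dynamical systems.
{\em Trans. Amer. Math. Soc.}, 259, 1980.
\bibitem{GPR67} L.~G. Gubin, B.~T. Polyak, and E.~V. Raik. The method of projections for finding
the common point of convex sets. {\em USSR Comput. Math. Math. Phys.}, 7, 1967.
\bibitem{Hopf41} H.~Hopf. Ein topologischer Beitrag zur reellen Algebra.
{\em Comment. Math. Helv.}, 13, 1940/41.
\bibitem{Krupa90} M.~Krupa. Bifurcations of relative equilibria.
{\em SIAM J. Math. Anal.}, 21, 1990.
\bibitem{Luke05} D.~R. Luke. Relaxed averaged alternating reflections for diffraction imaging.
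{\em Inverse Problems}, 21, 2005.
\bibitem{LukMar20} D.~R. Luke and A.-L. Martins. Convergence analysis of the relaxed
Douglas-Rachford algorithm. {\em SIAM J. Optim.}, 30, 2020.
\bibitem{LST19} D.~R. Luke, S.~Sabach, and M.~Teboulle. Optimization on spheres: models and
proximal algorithms with computational performance comparisons.
{\em SIAM J. Math. Data Sci.}, 1, 2019.
\bibitem{LTT18} D.~R. Luke, N.~H. Thao, and M.~K. Tam. Quantitative convergence analysis of
iterated expansive, set-valued mappings. {\em Math. Oper. Res.}, 43, 2018.
\bibitem{Mou16} S.~Mou, M.-A. Belabbas, A.~S. Morse, Z.~Sun, and B.~D.~O. Anderson. Undirected
rigid formations are problematic. {\em IEEE Trans. Automat. Control}, 61, 2016.
\bibitem{MukSim93} N.~Mukunda and R.~Simon. Quantum kinematic approach to the geometric phase.
I. General formalism. {\em Ann. Physics}, 228, 1993.
\bibitem{Noll21} D.~Noll. Alternating projections with applications to Gerchberg-Saxton error
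reduction. arXiv:2104.02161, 2021.
\bibitem{Pan56} S.~Pancharatnam. Generalized theory of interference, and its applications.
{\em Proc. Indian Acad. Sci. A}, 44, 1956.
\bibitem{Thomas06} T.~Thomas. The Maslov index as a quadratic space.
{\em Math. Res. Lett.}, 13, 2006. Numbering as in arXiv:math/0505561.
\end{thebibliography}

\end{document}
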